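# Post-Selection Inference for the Value of the Greedy Policy under Balanced Coverage: A Sharp Rate in the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that is chosen and evaluated on the same offline data looks better than it is. In a Markov decision process with $m$ states and many ties, the excess can be of order $\sqrt m$ standard errors. Post-selection intervals that contain the in-sample value must then be that long.

We determine how much of this loss is unavoidable for the greedy policy fitted to all of the data. We observe $N$ independent stationary episodes of $T+1$ transitions, let $N\to\infty$ with $m$ and $T$ fixed, and require uniform coverage. We assume bounded rewards and occupancy ratios, residual variances bounded below, and state–action probabilities of a common order. With two actions and a confidence level above one half, the shortest attainable half-length has order
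$$N^{-1/2}\Big\{1+\frac{\sqrt{\log m}}{T+1}\Big\}^{1/2},$$
with constants free of $m$ and $T$. An explicit correction attains this bound without sample splitting, and it also covers more than two actions. The result depends on optimizing over all deterministic policies. For large $m$ and a suitable subset of them, every procedure needs half-length at least of order $m^{1/6}\{N(T+1)\}^{-1/2}$.

*Keywords:* minimax lower bound; non-regular inference; off-policy evaluation; Stein's identity; winner's curse.

## 1 Introduction

Offline reinforcement learning usually ends with a recommended policy and an estimate of what that policy will earn. Off-policy evaluation supplies the estimate when the policy is fixed in advance. It is harder when the policy was found by maximizing estimated values, because the maximization favors actions whose estimation errors were positive.

Mobile health trials show the difficulty. Wei (2025) analyzes a notification trial with 18 states and three actions. This gives $3^{18}$ deterministic policies, and many of the fitted action gaps are small. An investigator who deploys the greedy policy fitted to the whole trial needs an interval for the value of that particular policy.

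Wei (2025) offers two routes. The sequential estimator NSAVE, which follows Luedtke and van der Laan (2016) and Shi et al. (2022), is centered at an average of the values of policies trained on parts of the sample. Near ties, this average need not be close to the value of the final policy. The post-selection template in Section 6.2 of that paper does target the selected policy. It widens the interval around the in-sample value, following Petrou-Zeniou and Shaikh (2024).

Zrnic and Fithian (2024a,b) and Shi and Barber (2026) develop corrections that adapt to the number of competitive candidates. In a Markov decision process (MDP), however, exponentially many candidates can be competitive. Conditional intervals (Andrews et al., 2024) can move away from the in-sample value, but we know of no guarantee for their length that improves on $\sqrt m$ standard errors in this problem.

The closest work instead subtracts an estimate of the selection bias. Gupta and Rusmevichientong (2021) use finite differences in Stein's identity, and Gupta et al. (2024) perturb the optimal objective one coordinate at a time. We borrow this idea. For a linear objective with $d$ noisy coefficients, the high-probability bounds of Gupta et al. (2024) amount to $d^{1/6}$ or $d^{1/4}$ standard errors, up to logarithms. They hold uniformly over families of plug-in rules, which we do not attempt, but they require the problem to decouple once a few variables are fixed or a few constraints are removed. An MDP has one flow constraint for every state. Fully separable selected sums have a longer history (Zhang, 2005; Greenshtein et al., 2008).

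This paper identifies how far post-selection intervals for the greedy policy can be shortened. All results concern stationary episodes and the limit $N\to\infty$ in a fixed finite model. They assume bounded rewards, bounded occupancy ratios and a floor on the residual variances. We make three contributions.

- First, we construct a corrected estimator. When the state–action probabilities have a common order, it reduces the selection error from order $\sqrt m$ to order $(\log m)^{1/4}$. The transition kernel is unknown and may couple all of the states. Under a unique optimum, the estimator has the efficient variance found by Wei (2025).

- Second, we prove a matching lower bound for all procedures in the two-action model. It is sharp jointly in the number of states and the window length. Selection affects the minimax order exactly when $T+1$ is small relative to $\sqrt{\log m}$.

- Third, we show that removing candidates can make inference much harder. In the same model, selection from a suitable subset of the policies has an unavoidable error of order at least $m^{1/6}$.

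Section 2 states the model, and Section 3 introduces the estimator. Section 4 gives its guarantees, Section 5 gives the lower bounds, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Problem Formulation

### 2.1 Data Generating Process and Parameter of Interest

The state space $\mathcal S$ has $m\ge2$ elements, and the action space $\mathcal A$ is finite with at least two. A *cell* is a pair $j=(s,a)$, and $d=m|\mathcal A|$ is the number of cells. The discount factor is $\gamma\in[0,1)$. We write $H=(1-\gamma)^{-1}$ and $L=T+1$.

**Assumption 1 (Stationary Episodes).** The episodes $(S_{i0},A_{i0},R_{i0},\dots,S_{iT},A_{iT},R_{iT},S_{i,T+1})$, $i\le N$, are i.i.d. Given the past, $A_t\sim b(\cdot\mid S_t)$, and the law of $(R_t,S_{t+1})$ depends only on $(S_t,A_t)$ and not on $t$. Rewards lie in $[0,1]$. The initial law $f_b$ is invariant under the behavior policy $b$.

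This is the experiment of Wei (2025). No component of the law $P$ is known. Let $r_j$ and $p_j$ be the mean reward and the next-state law at cell $j$, and let $\nu_j=f_b(s)b(a\mid s)$. For a stationary policy $\pi$ started from $f_b$, define
$$q_j^\pi=\sum_{t\ge0}\gamma^t\,\mathrm P^\pi\{(S_t,A_t)=j\},\qquad \eta(\pi)=\langle q^\pi,r\rangle,\qquad \omega^\pi_j=\frac{q_j^\pi}{H\nu_j}.$$
Thus $\eta(\pi)$ is the discounted value and $\omega^\pi$ is the occupancy ratio. Let $V^*$, $Q^*$ and $\eta^*$ be the optimal state values, action values and overall value, and put
$$\tau_j^2=\operatorname{var}\{R+\gamma V^*(S')\mid (S,A)=j\}.$$

**Assumption 2 (Overlap and Noise).** Every $\nu_j$ is positive. For a constant $\kappa\ge1$, we have $\omega_j^\pi\le\kappa$ and $\tau_j^2\ge1/\kappa$ for all $j$ and $\pi$.

**Assumption 3 (Balanced Coverage).** Every cell satisfies $1/(\kappa d)\le\nu_j\le\kappa/d$.

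Let $\mathcal P_\kappa$ be the class of laws satisfying all three assumptions. It imposes neither uniqueness of the optimal policy nor a margin condition.

The empirical MDP uses the empirical law $\widehat\mu$ of the initial states and the within-cell averages $\widehat r_j$ and $\widehat p_j$. Hats denote quantities computed in this MDP, so that $\widehat\eta(\pi)=\langle\widehat q^\pi,\widehat r\rangle$. If a cell is empty, all estimates are defined arbitrarily.

For a set $\Pi$ of deterministic stationary policies, let
$$\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat\eta(\pi).$$
The parameter of interest is $\eta(\widehat\pi)$. Except in Section 5.2, $\Pi$ is the set $\Pi_{\rm all}$ of all deterministic stationary policies, and $\widehat\pi$ is the greedy policy.

### 2.2 The Minimax Half-Length

Define $w_\alpha(\Pi)$ as the infimum of the numbers $w$ for which some estimators $\check\eta_N$, possibly randomized, satisfy
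$$\limsup_{N\to\infty}\ \sup_{P\in\mathcal P_\kappa}\mathrm P\big\{\sqrt N\,|\check\eta_N-\eta(\widehat\pi)|>w\big\}\le\alpha.\tag{1}$$
The supremum is inside the limit, so it includes laws whose action gaps have order $N^{-1/2}$.

This quantity also constrains intervals of random length. Suppose that, uniformly and asymptotically, an interval fails to cover with probability at most $\alpha'$ and is longer than $2w/\sqrt N$ with probability at most $\alpha''$. Its midpoint then shows that $w\ge w_{\alpha'+\alpha''}(\Pi)$.

## 3 Estimation after Greedy Selection

### 3.1 The Cost of Keeping the In-Sample Value

**Proposition 3.1.** Let $|\mathcal A|=2$ and $\kappa\ge5$. There is a law in $\mathcal P_\kappa$ under which
$$\liminf_{N\to\infty}\mathrm P\Big\{\widehat\eta(\widehat\pi)-\eta(\widehat\pi)\ge\frac H4\sqrt{\frac m{NL}}\Big\}\ge1-\frac{16}m .$$

A valid interval that contains $\widehat\eta(\widehat\pi)$ therefore has length at least of order $\sqrt{m/(NL)}$ at this law. This applies to the projection, locally simultaneous and hybrid intervals in Appendix B of Wei (2025), when they are built from $\widehat\eta$. A better critical value cannot change the order, so we move the center.

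### 3.2 The Cellwise Correction

Put $B=\sqrt{3\log d}$, and define the damped de la Vallée Poussin kernel
$$k(\lambda)=\frac{\cos B\lambda-\cos2B\lambda}{\pi B\lambda^2}\,e^{-\lambda^2}.$$
The estimator is computed in three steps.

- **Scaling.** Let $\widehat\nu_j$ be the fraction of transitions in cell $j$. Let $\widehat\tau_j^2$ be the empirical variance of $R+\gamma\widehat V^*(S')$ in that cell. Set $\widehat\sigma_j=\widehat\tau_j/\sqrt{L\widehat\nu_j}$.

- **Perturbing.** Shift the reward of cell $j$ by $\lambda$ standard errors and solve the empirical MDP again:
$$\widehat\Psi_j(\lambda)=\max_{\pi\in\Pi_{\rm all}}\big\{\widehat\eta(\pi)+\lambda\,\widehat\sigma_j\widehat q^{\,\pi}_j/\sqrt N\big\}.$$

- **Correcting.** Report
$$\widetilde\eta=\widehat\eta(\widehat\pi)-\sum_j\int k''(\lambda)\,\widehat\Psi_j(\lambda)\,d\lambda.\tag{2}$$

Each $\widehat\Psi_j$ is convex and piecewise linear. Its integral in (2) is a finite sum over its breakpoints, with each increase in slope weighted by $k$.

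By Stein's identity, the mean selection bias in the Gaussian limit is the mean Laplacian of the optimal value. That Laplacian is a singular measure supported on ties, so it cannot serve as an estimator. The correction (2) smooths each second derivative along its own coordinate. The smoothing bias decays exponentially in $B^2$, and Appendix A shows that the variance bound grows only linearly in $B$.

## 4 Inference

Write
$$\sqrt N\{\widetilde\eta-\eta(\widehat\pi)\}=W_N+E_N,\qquad W_N=\frac1{\sqrt N}\sum_{i=1}^N\{V^*(S_{i0})-\eta^*\}.\tag{3}$$
The term $W_N$ comes from estimating the initial law, and it is present even when an optimal policy is known. The term $E_N$ contains the transition noise and the effect of selection.

**Theorem 4.1 (Error of the corrected estimator).** Let $\mathcal P$ be the class of laws that satisfy Assumptions 1 and 2 and have $\underline\nu\le\nu_j\le\overline\nu$ for all $j$, where $\underline\nu>0$. There is a numerical constant $C_0$ such that, for every $w>0$,
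$$\limsup_{N\to\infty}\ \sup_{P\in\mathcal P}\mathrm P(|E_N|\ge w)\le C_0\,\kappa^{7/2}H^7\,\frac{\sqrt{d\,\overline\nu\,\log d}}{L\,w^2}.$$

Under Assumption 3 we have $d\overline\nu=\kappa$, which gives the factor $(\log d)^{1/4}$. Without it we can take $\overline\nu=1$. The factor is then $(d\log d)^{1/4}$, which still improves on $\sqrt d$.

**Corollary 4.2.** Under Assumptions 1–3, the following statements hold with a constant $C_1$ that depends only on $\gamma$ and $\kappa$.

(a) The interval
$$\widetilde\eta\pm\frac{C_1}{\sqrt{\alpha N}}\Big(1+\frac{\sqrt{\log m}}L\Big)^{1/2}$$
covers $\eta(\widehat\pi)$ with asymptotic probability at least $1-\alpha$, uniformly over $\mathcal P_\kappa$. Its lower endpoint is a uniformly valid lower confidence bound for $\eta^*$.

(b) At a fixed law with a unique optimal policy $\pi^*$,
$$\sqrt N(\widetilde\eta-\eta^*)\rightsquigarrow\mathcal N\Big(0,\ \operatorname{var}\{V^*(S_0)\}+\frac{H^2}L\sum_j\nu_j(\omega_j^{\pi^*})^2\tau_j^2\Big).$$

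(c) Let $\widehat s^{\,2}$ be the variance of $\widehat V^*$ under $\widehat\mu$. Consider the laws in $\mathcal P_\kappa$ with $\operatorname{var}\{V^*(S_0)\}\ge1/\kappa$. Uniformly over them, the asymptotic probability that $\widetilde\eta\pm z_{1-\alpha/2}\widehat s/\sqrt N$ covers $\eta(\widehat\pi)$ is within $C_1(\sqrt{\log m}/L)^{1/3}$ of $1-\alpha$.

The variance in (b) is the efficiency bound for the enlarged episode model of Wei (2025). Part (c) shows that an ordinary normal critical value is nearly exact once $L$ is large relative to $\sqrt{\log m}$. By Proposition 3.1, the uncorrected selection bias stays of order at least $N^{-1/2}$ until $L$ is large relative to $m$.

## 5 Limits to Further Improvement

### 5.1 The Greedy Policy

**Theorem 5.1 (Sharp half-length).** Let $|\mathcal A|=2$, $\kappa\ge5$ and $0<\alpha<1/2$. There are positive constants $c$ and $C$, depending only on $\alpha$, $\gamma$ and $\kappa$, such that for all $m\ge2$ and $T\ge0$,
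$$c\Big(1+\frac{\sqrt{\log m}}{T+1}\Big)^{1/2}\le w_\alpha(\Pi_{\rm all})\le C\Big(1+\frac{\sqrt{\log m}}{T+1}\Big)^{1/2}.$$

The logarithmic term arises already in a submodel where the initial law, the behavior policy and the transition kernel are known. In that submodel, estimating the selection bias requires estimating the density of the empirical action gaps at zero. This density is a normal mixture. The factor $\sqrt{\log m}$ is familiar from the estimation of such densities (Kim, 2014), and our proof uses a standard Fourier perturbation.

### 5.2 Restricted Policy Classes

The post-selection template of Wei (2025) allows any finite list of policies, and its projection critical value decreases when the list shrinks. The best attainable length does not share this monotonicity.

**Theorem 5.2 (A harder subclass).** Let $|\mathcal A|=2$, $\kappa\ge5$ and $0<\alpha<1/2$. There are $c>0$ and $m_0$, depending only on $\alpha$, with the following property. For every $m\ge m_0$ there is a class $\Pi\subset\Pi_{\rm all}$ such that, for all $T\ge0$,
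$$w_\alpha(\Pi)\ge\frac{c\,H\,m^{1/6}}{\sqrt{T+1}}.$$

The class is a product of error-correcting codes. A greedy policy can change one action at a time, whereas a policy in this class can only change many actions together. The data can leave such a joint change undecided.

## 6 Final Remarks

Under balanced coverage, bounded overlap and a noise floor, the $\sqrt m$ factor in simultaneous post-selection intervals can be reduced to $(\log m)^{1/4}$, and no further. Theorem 5.2 shows that the gain uses the freedom to optimize separately at each state.

Several limitations remain. The limit in $N$ is taken first, so the results do not say how large $N$ must be relative to $m$. We have not optimized the constants or their dependence on $\gamma$, $\kappa$ and $\alpha$, and we report no numerical study. The lower bounds are worst-case statements and are not claimed at every tied law. Finally, we have not determined the sharp rate without Assumption 3, or the largest exponent possible in Theorem 5.2.

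## Appendix A. Technical Proofs in Section 4

In this appendix $Z\sim\mathcal N(0,I_d)$, $e_j$ is a coordinate vector, and $|\cdot|$ is the Euclidean norm. We write $\|f\|^2=\mathrm E|f(Z)|^2$ and $(f,g)=\mathrm E f(Z)g(Z)$. The letter $C$ denotes numerical constants.

### A.1 A variance inequality for stable selection rules

**Lemma A.1 (Kernel bounds).** We have $\int k'=\int k''=0$, $\int|k'(\lambda)|e^{\lambda^2/2}d\lambda<\infty$, and
$$\int|k'(\lambda)|\,|\lambda|^{1/2}e^{\lambda^2/2}\,d\lambda\le C\sqrt B.\tag{4}$$
The function $\varrho(z)=z+\int k'(\lambda)e^{\lambda z-\lambda^2/2}d\lambda$ satisfies $\mathrm E\varrho(Z_1)^2\le C/d$.

*Proof.* Write $k(\lambda)=k_0(\lambda)e^{-\lambda^2}$, where $k_0(\lambda)=BK(B\lambda)$ and $K(y)=(\cos y-\cos2y)/(\pi y^2)$. The function $K$ is smooth, and it and its first two derivatives are bounded by $C/(1+y^2)$. This gives the first three assertions. Since
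$$k'(\lambda)=\{B^2K'(B\lambda)-2\lambda BK(B\lambda)\}e^{-\lambda^2},$$
the integral in (4) is at most $\sqrt B\int|K'(y)||y|^{1/2}dy+C\int|K|$. This proves (4), because $B\ge1$.

Put $F(\lambda)=(z-\lambda)e^{\lambda z-3\lambda^2/2}$. Integration by parts gives $\varrho(z)=F(0)-\int k_0F$. The Fourier transform of $k_0$ is
$$2\{1-|\xi|/(2B)\}_+-(1-|\xi|/B)_+,$$
which lies in $[0,1]$ and equals one on $[-B,B]$. The transform of $F$ is
$$\sqrt{2\pi/3}\ \frac{2z+\mathrm i\xi}{3}\ e^{(z-\mathrm i\xi)^2/6}.$$
Fourier inversion and Parseval's identity therefore give
$$|\varrho(z)|\le C\int_{|\xi|>B}(|z|+|\xi|)e^{(z^2-\xi^2)/6}d\xi\le C(1+|z|)e^{z^2/6}e^{-B^2/6}.$$
Finally, $\mathrm E(1+|Z_1|)^2e^{Z_1^2/3}<\infty$ and $e^{-B^2/3}=1/d$. ∎

The next lemma adapts the second-order Stein formula (Stein, 1981; Bellec and Zhang, 2021) to discontinuous rules. Its hypothesis is related to the average instability condition of Gupta et al. (2024).

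**Lemma A.2 (Variance inequality).** Let $u:\mathbb R^d\to\mathbb R^d$ be measurable, with $|u_j|\le\overline u_j$. Suppose that
$$\mathrm E|u(\theta+Z+\lambda e_j)-u(\theta+Z)|^2\le I_j|\lambda|\quad\text{for all }\theta,\lambda,j.\tag{5}$$
Then, for every $\theta$, the variable
$$\mathcal E=\sum_j\Big\{Z_ju_j(\theta+Z)+\int k'(\lambda)\,u_j(\theta+Z+\lambda e_j)\,d\lambda\Big\}$$
satisfies $\mathrm E\,\mathcal E^2\le C\big(\sum_j\overline u_j^2+B\sum_jI_j\big)$.

*Proof.* The hypotheses are invariant under translation, so take $\theta=0$. Define
$$\begin{aligned}D_jf(z)&=z_jf(z)+\int k'(\lambda)f(z+\lambda e_j)\,d\lambda,\\ D_j^*f(z)&=z_jf(z)+\int k'(\lambda)e^{\lambda z_j-\lambda^2/2}f(z-\lambda e_j)\,d\lambda .\end{aligned}$$
Then $\mathcal E=\sum_jD_ju_j(Z)$. A change of variables shows that $(D_jf,g)=(f,D_j^*g)$. All integrals below converge absolutely, by Lemma A.1 and the boundedness of $u$.

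*Diagonal terms.* Since $\int k'=0$, Minkowski's inequality, (4) and (5) give
$$\|D_ju_j\|\le\overline u_j+\int|k'(\lambda)|\,\|u_j(\cdot+\lambda e_j)-u_j\|\,d\lambda\le\overline u_j+C\sqrt{BI_j}.$$

*Off-diagonal terms.* For $l\ne j$, the operators $D_l$ and $D_j^*$ act on different coordinates and hence commute. Therefore
$$(D_lu_l,D_ju_j)=(D_lD_j^*u_l,u_j)=(D_j^*u_l,D_l^*u_j).$$
By the Cauchy–Schwarz inequality,
$$\sum_{l\ne j}(D_lu_l,D_ju_j)\le\sum_{j,l}\|D_j^*u_l\|^2=\sum_j\|D_j^*u\|^2,$$
where $D_j^*$ acts on the vector $u$ componentwise. Now
$$D_j^*u(z)=\varrho(z_j)u(z)+\int k'(\lambda)e^{\lambda z_j-\lambda^2/2}\{u(z-\lambda e_j)-u(z)\}\,d\lambda .$$
A Gaussian change of measure and (5) yield
$$\mathrm E\big[e^{2\lambda Z_j-\lambda^2}|u(Z-\lambda e_j)-u(Z)|^2\big]=e^{\lambda^2}\,\mathrm E|u(Z+\lambda e_j)-u(Z+2\lambda e_j)|^2\le e^{\lambda^2}I_j|\lambda|.$$
Minkowski's inequality and Lemma A.1 then give
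$$\|D_j^*u\|^2\le\frac Cd\sum_l\overline u_l^2+CBI_j .$$
Summing the diagonal and off-diagonal bounds over $j$ completes the proof. ∎

### A.2 Stability of the greedy policy

Fix a law in the class $\mathcal P$ of Theorem 4.1, and put
$$\sigma_j=\tau_j/\sqrt{L\nu_j},\qquad v_j^\pi=\sigma_jq_j^\pi .$$
Let $\Pi_0$ be the set of deterministic policies with $\pi(s)\in\mathcal A_s$, for given nonempty sets $\mathcal A_s\subset\mathcal A$. For $x\in\mathbb R^d$, define
$$h(x)=\max_{\pi\in\Pi_0}\langle v^\pi,x\rangle .$$
Let $u(x)$ be a maximizing vector $v^\pi$, with a fixed rule for ties. Different policies have vectors $v^\pi$ with different supports, so the maximizer is unique for almost every $x$.

**Lemma A.3 (Average stability).** This rule satisfies the hypotheses of Lemma A.2 with
$$\sum_j\overline u_j^2\le\frac{\kappa^2H^4}L,\qquad \sum_jI_j\le\frac{2\kappa^{7/2}H^7\sqrt{d\,\overline\nu}}L .$$

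*Proof.* We have $q_j^\pi\le\kappa H\nu_j$ and $\tau_j\le H$. We can thus take $\overline u_j^2=\kappa^2H^4\nu_j/L$, which proves the first bound. For (5) it suffices to treat $\lambda>0$, because $\theta$ is arbitrary.

Let $X=\theta+Z$. Consider the MDP with kernel $p$, action sets $\mathcal A_s$ and rewards $\sigma_lX_l$. Write $V,Q,\pi$ for its optimal state values, action values and policy. Write $V',Q',\pi'$ for the same objects when $X$ is replaced by $X+\lambda e_j$. Since $f_b$ is positive, a policy attains $h(X)$ exactly when it is greedy for $Q$ at every state. Almost surely, both $\pi$ and $\pi'$ are unique.

*Step 1: the influence of one reward.* Let $G_j(s)$ be the largest expected discounted number of visits to cell $j$ from state $s$. This quantity is deterministic, and $0\le V'-V\le\lambda\sigma_jG_j$. Consequently,
$$0\le Q'_l-Q_l\le\lambda\sigma_jg_{lj},\qquad g_{lj}:=\mathbf 1\{l=j\}+\gamma\langle p_l,G_j\rangle .$$
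The function $G_j$ is the optimal value for a unit reward at $j$, so one policy attains it from all states. Hence $\langle f_b,G_j\rangle=\max_\pi q_j^\pi\le\kappa H\nu_j$. Stationarity gives $\sum_l\nu_lp_l=f_b$, and so
$$\sum_l\nu_lg_{lj}\le(1+\gamma\kappa H)\nu_j\le\kappa H\nu_j.\tag{6}$$

*Step 2: the probability of a switch.* We use an isolation argument of the kind found in Beier and Vöcking (2006). For $l=(s,a)$, let $F_l$ be the event that $\pi'(s)=a\ne\pi(s)$. On this event,
$$0<V(s)-Q_l\le V'(s)-Q_l=Q'_l-Q_l\le\lambda\sigma_jg_{lj}.$$
When $Q_l<V(s)$, the function $V$ also solves the Bellman equation with action $a$ deleted at $s$. The solution $V^{-l}$ of that equation does not depend on $X_l$. Thus $F_l$ implies
$$0<V^{-l}(s)-\gamma\langle p_l,V^{-l}\rangle-\sigma_lX_l\le\lambda\sigma_jg_{lj}.$$
Given the other coordinates, $X_l$ has density at most one. It follows that
$$\mathrm P(F_l)\le\lambda g_{lj}\,\sigma_j/\sigma_l\le\lambda g_{lj}H\sqrt{\kappa\,\overline\nu/\nu_j}.\tag{7}$$

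*Step 3: the effect of the switches.* Lemma C.1 gives $\|q^{\pi'}-q^\pi\|_1\le2\kappa H^2\sum_l\nu_l\mathbf 1_{F_l}$. Also, $\sigma_l^2|q_l^{\pi'}-q_l^\pi|\le\kappa H^3/L$ for every $l$. Combining these facts with (6) and (7),
$$\mathrm E|v^{\pi'}-v^\pi|^2\le\frac{2\kappa^2H^5}L\sum_l\nu_l\mathrm P(F_l)\le\lambda\,\frac{2\kappa^{7/2}H^7}L\sqrt{\overline\nu\,\nu_j}.$$
This identifies $I_j$. The second bound follows from $\sum_j\sqrt{\nu_j}\le\sqrt d$. ∎

### A.3 Proof of Theorem 4.1

Take any sequence $P_N\in\mathcal P$, and mark its population quantities with a subscript $N$. It suffices to prove the bound along a further subsequence of an arbitrary subsequence.

*Step 1: local parameters.* By compactness, we may assume that $f_b$, $b$ and the cellwise laws of $(R,S')$ converge weakly. The limit belongs to $\mathcal P$, because all quantities in its definition are continuous. Unsubscripted quantities refer to this limit. We may also assume that
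$$\sqrt N\{Q^*_N(s,a)-V_N^*(s)\}\to\vartheta_{(s,a)}\in[-\infty,0].$$
Let $\mathcal A_s$ be the nonempty set of actions with a finite limit, and define $\Pi_0$, $h$ and $u$ as in Section A.2. Put $\theta_j=\vartheta_j/\sigma_j$ when this is finite, and $\theta_j=0$ otherwise.

Apply (12) with $U=V_N^*$. It shows that $\sqrt N\{\eta_N(\pi)-\eta_N^*\}$ tends to $\langle v^\pi,\theta\rangle$ for $\pi\in\Pi_0$. It tends to $-\infty$ for every other deterministic policy, since $q^\pi_{(s,\pi(s))}\ge f_b(s)>0$. Policies in $\Pi_0$ are greedy at the limit law, so their state values $V_N^\pi$ tend to $V^*$.

*Step 2: estimation errors.* Apply (12) in the empirical MDP with $U=V_N^\pi$. This gives the exact identity
$$\widehat\eta(\pi)-\eta_N(\pi)=\langle\widehat\mu-f_{b,N},V_N^\pi\rangle+\sum_j\widehat q_j^{\,\pi}\big\{\widehat r_j-r_{N,j}+\gamma\langle\widehat p_j-p_{N,j},V_N^\pi\rangle\big\}.$$
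All empirical errors here are $O_P(N^{-1/2})$. For $\pi\in\Pi_0$, we may therefore replace $V_N^\pi$ by $V_N^*$ and $\widehat q^{\,\pi}$ by $q^\pi$, at a cost of $o_P(N^{-1/2})$.

The residuals $\varepsilon_t=R_t+\gamma V_N^*(S_{t+1})-Q_N^*(S_t,A_t)$ have mean zero given the history through $A_t$. Hence the $d+1$ bounded episode variables
$$V_N^*(S_0)-\eta_N^*,\qquad \sum_{t=0}^T\mathbf 1\{(S_t,A_t)=j\}\,\varepsilon_t\quad(j\in\mathcal S\times\mathcal A)$$
are centered and uncorrelated. The $j$th sum has variance $L\nu_{N,j}\tau_{N,j}^2$. The central limit theorem for triangular arrays gives, jointly,
$$W_N\rightsquigarrow W,\qquad\sqrt N\{\widehat\eta(\pi)-\eta_N(\pi)\}\rightsquigarrow W+\langle v^\pi,Z\rangle\quad(\pi\in\Pi_0),$$
where $W\sim\mathcal N(0,\operatorname{var}\{V^*(S_0)\})$ is independent of $Z$. We also have $\widehat\sigma_j\widehat q^{\,\pi}_j\to v_j^\pi$ in probability.

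*Step 3: selection and correction.* By Skorokhod's representation, we may treat these convergences as almost sure. Put $X=\theta+Z$. Policies outside $\Pi_0$ are eventually not selected, and the maximizer defining $h(X)$ is unique. Thus
$$\sqrt N\{\widehat\eta(\widehat\pi)-\eta_N(\widehat\pi)\}\to W+\langle u(X),Z\rangle .$$
For each $\lambda$, we also have
$$\sqrt N\{\widehat\Psi_j(\lambda)-\widehat\Psi_j(0)\}\to h(X+\lambda e_j)-h(X),$$
and the left side is eventually bounded by a constant times $|\lambda|$. Since $\int k''=0$, dominated convergence and integration by parts give
$$\sqrt N\int k''(\lambda)\widehat\Psi_j(\lambda)\,d\lambda\to-\int k'(\lambda)\,u_j(X+\lambda e_j)\,d\lambda .$$
Hence $(W_N,E_N)\rightsquigarrow(W,\mathcal E)$, with $\mathcal E$ as in Lemma A.2.

Lemmas A.2 and A.3, together with $d\overline\nu\ge1$, bound $\mathrm E\,\mathcal E^2$ by $C_0\kappa^{7/2}H^7\sqrt{d\overline\nu\log d}/L$. The portmanteau theorem and Markov's inequality finish the proof. ∎

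### A.4 Proof of Corollary 4.2

If $\pi(s)=a$, then $f_b(s)\le q^\pi_{(s,a)}\le\kappa Hf_b(s)b(a\mid s)$. Thus $|\mathcal A|\le\kappa H$, and $\log d$ is at most a multiple of $\log m$. The bound of Theorem 4.1 becomes $C_2\sqrt{\log m}/(Lw^2)$, where $C_2$ depends only on $\gamma$ and $\kappa$.

Part (a) follows from (3), the bound $\mathrm EW_N^2\le H^2$, and the inequality $\eta(\widehat\pi)\le\eta^*$.

For (b), use a constant sequence in Section A.3. Then $\Pi_0=\{\pi^*\}$, and $\widehat\pi=\pi^*$ with probability tending to one. The rule $u$ is constant, so $\mathcal E=\langle v^{\pi^*},Z\rangle$. This gives the stated variance.

For (c), the subsequences in Section A.3 satisfy $(W_N,\widehat s)\rightsquigarrow(W,s)$, where $s^2=\operatorname{var}W\ge1/\kappa$. The density of $|W|$ is at most $\sqrt\kappa$. The limiting coverage error is therefore at most $\sqrt\kappa\,w+C_2\sqrt{\log m}/(Lw^2)$ for every $w>0$. Take $w=(\sqrt{\log m}/L)^{1/3}$. ∎

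## Appendix B. Technical Proofs in Sections 3 and 5

### B.1 A tied submodel and the proof of Proposition 3.1

Let $\mathcal A=\{-1,1\}$, so that deterministic policies are vectors in $\{-1,1\}^m$. Draw all states and actions independently and uniformly. For $\theta\in\mathbb R^m$, let the reward be Bernoulli, independent of the next state, with mean
$$r(s,a)=\tfrac12(1+a\theta_s\delta_N),\qquad\delta_N=\sqrt{m/(NL)}.$$
Here $\nu_j=1/d$, $\omega^\pi\le2$ and $\tau_j^2\ge r_j(1-r_j)$. For each fixed $\theta$, this law lies in $\mathcal P_\kappa$ when $N$ is large. With $\rho=H/(2\sqrt{Lm})$,
$$\sqrt N\{\eta(\pi)-H/2\}=\rho\langle\pi,\theta\rangle.\tag{8}$$

Define
$$X_{N,s}=\delta_N\sum_{i,t}\mathbf 1\{S_{it}=s\}A_{it}(2R_{it}-1),\qquad X_N'=\delta_N\sum_{i,t}(2R_{it}-1).$$
Under $\theta=0$, the pair $(X_N,X_N'/\sqrt m)$ converges to a standard normal vector $(Z,Z')$ in $\mathbb R^{m+1}$. We have $\widehat\eta(\pi)-H/2=\sum_j\widehat q^{\,\pi}_j(\widehat r_j-1/2)$, and $\widehat q^{\,\pi}_{(s,\pi(s))}\to H/m$ in probability. Therefore
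$$\sqrt N\{\widehat\eta(\pi)-H/2\}=\rho\{\langle\pi,X_N\rangle+X_N'\}+o_P(1).\tag{9}$$

Maximizing (9) over $\Pi_{\rm all}$ shows that, at $\theta=0$,
$$\sqrt N\{\widehat\eta(\widehat\pi)-\eta(\widehat\pi)\}\rightsquigarrow\rho\,(\|Z\|_1+\sqrt m\,Z').$$
The variable in parentheses has mean $m\sqrt{2/\pi}$ and variance $m(2-2/\pi)$. By Chebyshev's inequality, it exceeds $m/2$ with probability at least $1-16/m$. This proves Proposition 3.1. ∎

For a policy class $\Pi$, let $\pi(x)$ maximize $\langle\pi,x\rangle$ over $\Pi$.

**Lemma B.1 (Gaussian reduction).** Suppose that (1) holds for $\Pi$ and $w$. In the experiment $X\sim\mathcal N(\theta,I_m)$, there is a randomized estimator $Y$ such that
$$\mathrm P_\theta\big\{|Y-\langle\pi(X),\theta\rangle|\le w/\rho\big\}\ge1-\alpha\quad\text{for every }\theta\in\mathbb R^m.\tag{10}$$

*Proof.* The likelihood ratio of $\theta$ against zero is
$$\prod_{i,t}\{1+\delta_N\theta_{S_{it}}A_{it}(2R_{it}-1)\}.$$
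Under $\theta=0$, its logarithm is $\langle\theta,X_N\rangle-|\theta|^2/2+o_P(1)$. The laws are therefore contiguous. By (9), $\widehat\pi=\pi(X_N)$ with probability tending to one under every fixed $\theta$.

Put $Y_N=\sqrt N(\check\eta_N-H/2)/\rho$. Under $\theta=0$, a subsequence of $(X_N,Y_N)$ converges in law to some $(X,Y)$ in $\mathbb R^m\times[-\infty,\infty]$. Apply Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6). Under $\theta$, the same subsequence converges to this law tilted by $\exp(\langle\theta,X\rangle-|\theta|^2/2)$.

Under the tilted law, $X\sim\mathcal N(\theta,I_m)$, and the conditional law of $Y$ given $X$ is free of $\theta$. The map $\pi(\cdot)$ is continuous almost everywhere. Now (1), (8) and the portmanteau theorem give (10). ∎

### B.2 Proof of Theorem 5.1

The upper bound is Corollary 4.2(a). For the lower bound, suppose that (1) holds with $\Pi=\Pi_{\rm all}$.

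*Step 1: reduction to a density at zero.* Write $X=\theta+Z$. Here $\pi(X)=\operatorname{sgn}X$. By (10), the estimator $\|X\|_1-Y$ is within $w/\rho$ of
$$O=\sum_sZ_s\operatorname{sgn}X_s$$
with probability at least $1-\alpha$.

Let the $\theta_s$ be i.i.d. with density $g$, and let $\phi$ be the standard normal density. Since $\mathrm E(Z_s\operatorname{sgn}X_s\mid\theta_s)=2\phi(\theta_s)$,
$$\mathrm EO=2m\,(g*\phi)(0),\qquad\operatorname{var}O\le m.\tag{11}$$

*Step 2: two priors.* Fix a function $\zeta$ with $\zeta(0)=1$ whose Fourier transform $\mathcal F\zeta$ is smooth, even, nonnegative and supported in $\{1/2\le|\xi|\le1\}$. Let $\beta=\sqrt{(\log m)/2}$, with $m$ large enough that $\beta\ge1$. Define $\psi$ by
$$\mathcal F\psi(\xi)=e^{\xi^2/2}\beta^{-1}\mathcal F\zeta(\xi/\beta).$$
Then $\psi$ is real, $\int\psi=0$, and $(\psi*\phi)(x)=\zeta(\beta x)$. Moreover,
$$(1+x^2)|\psi(x)|\le\int\big\{|\mathcal F\psi|+|(\mathcal F\psi)''|\big\}\le C\beta^2m^{1/4}.$$

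Let $g_0$ be the standard Cauchy density. For $\epsilon\in(0,1)$, set
$$g_\pm=g_0\pm\epsilon\sqrt{\beta/m}\,\psi .$$
These are probability densities for large $m$, because $\beta^{5/2}m^{-1/4}\to0$. Since $(g_0*\phi)(x)\ge1/\{C(1+x^2)\}$,
$$\chi^2(g_\pm*\phi\,\|\,g_0*\phi)\le\frac{C\epsilon^2\beta}m\int(1+x^2)\zeta(\beta x)^2dx\le\frac{C\epsilon^2}m .$$
The two marginal laws of $X$ are therefore within $(e^{C\epsilon^2}-1)^{1/2}$ in total variation.

*Step 3: testing.* By (11), the means of $O$ under the two priors differ by $4\epsilon\sqrt{m\beta}$. Suppose that $w/\rho\le\epsilon\sqrt{m\beta}$. Select the prior whose mean is closer to $\|X\|_1-Y$. By Chebyshev's inequality, each error probability of this test is at most $\alpha+1/(\epsilon^2\beta)$. Hence
$$1-(e^{C\epsilon^2}-1)^{1/2}\le2\alpha+2/(\epsilon^2\beta).$$
This is false if $\epsilon=\epsilon(\alpha)$ is small and $m\ge m_1(\alpha)$. For such $m$,
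$$w>\rho\,\epsilon\sqrt{m\beta}\ge c(\alpha)\,H(\log m)^{1/4}/\sqrt L .$$

*Step 4: the term that does not decrease with $L$.* Use a second submodel, in which the state never changes and actions are uniform. Every initial law is then stationary. Choose $y\in\{-1,0,1\}^m$ with sum zero and at most one zero entry. Both actions at $s$ have Bernoulli rewards with mean $1/2+y_s/10$. Take
$$f_b^\pm(s)=(1\pm\epsilon y_s/\sqrt N)/m .$$
Both laws belong to $\mathcal P_\kappa$ for large $N$.

Under each law all policies have the same value. The two values differ by at least $2H\epsilon/(15\sqrt N)$, because $m^{-1}\sum_s y_s^2\ge2/3$. Each episode law has $\chi^2$ divergence at most $\epsilon^2/N$ from the law with a uniform start. The two sample laws are thus within $(e^{\epsilon^2}-1)^{1/2}$ in total variation. Choosing $\epsilon$ to make this less than $1-2\alpha$ forces $w\ge H\epsilon/15$.

Steps 3 and 4 together give the lower bound for $m\ge m_1$. Step 4 alone gives it for $2\le m<m_1$. ∎

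### B.3 Proof of Theorem 5.2

Fix small constants $\delta,\epsilon\in(0,1/2)$, to be chosen in terms of $\alpha$. Let $n=\lfloor\epsilon m^{2/3}\rfloor$ and $M=\lfloor m/n\rfloor$. Take the code $\mathcal C\subset\{-1,1\}^n$ of Lemma C.2(a).

Form $M$ disjoint blocks of $n$ states. Let $\Pi$ consist of the policies that belong to $\mathcal C$ on each block and equal $1$ on the remaining states. Then $\pi(X)$ is found by maximizing within each block.

We apply Lemma B.1 with the following prior. Independently on each block, $\theta=\beta y$ with $y$ uniform on $\mathcal C$. On the remaining states, $\theta=0$.

*Step 1: choice of the amplitude $\beta$.* In one block, write $X=\beta y+Z$. The posterior log-odds against the true codeword are
$$\Lambda=\log\sum_{y'\in\mathcal C\setminus\{y\}}\exp\{\beta\langle y'-y,X\rangle\}.$$
By the group symmetry, the law of $\Lambda$ does not depend on $y$. It has no atoms, because $\Lambda$ is strictly decreasing as $Z$ moves in direction $y$. Thus $\mathrm P(\Lambda\le-\delta)$ is continuous in $\beta>0$.

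A codeword at Hamming distance $D$ from $y$ satisfies $\mathrm E\exp\{\beta\langle y'-y,X\rangle/2\}=e^{-\beta^2D/2}$. Hence $\mathrm Ee^{\Lambda/2}\le2^ne^{-\beta^2n/8}$. At $\beta=3$, this gives $\mathrm P(\Lambda\le-\delta)\to1$ as $n\to\infty$.

The event $\Lambda\le-\delta$ implies that the posterior mode is $y$. The mutual information between $y$ and $X$ is at most $\beta^2n/2$. At $\beta=1/4$, Fano's inequality therefore gives
$$\mathrm P(\Lambda\le-\delta)\le\frac{n/32+\log2}{(n/8)\log2}<\frac12$$
for large $n$. We can thus choose $\beta\in[1/4,3]$ with $\mathrm P(\Lambda\le-\delta)=1/2$.

*Step 2: ambiguous blocks.* We use isoperimetry, as Tillich and Zémor (2004) do for decoding thresholds. As a function of $Z$, $\Lambda$ is Lipschitz with constant $2\beta\sqrt n\le6\sqrt n$. Lemma C.2(b) gives
$$\mathrm P(-\delta<\Lambda\le-\delta/2)\ge\Phi\Big(\frac\delta{12\sqrt n}\Big)-\frac12\ge\frac\delta{40\sqrt n}.$$
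On this event, the largest posterior probability is $(1+e^\Lambda)^{-1}$, which lies in $[1/2,1/2+\delta]$.

Call a block *ambiguous* if its largest posterior probability lies in this range. This property depends only on $X$. The blocks are independent, so some block is ambiguous with probability at least $1-\exp\{-M\delta/(40\sqrt n)\}$.

*Step 3: posterior spread.* The selected codeword in a block is its posterior mode. The block contributes $\beta n$ to $\langle\pi(X),\theta\rangle$ if this codeword is correct, and at most $\beta n/2$ otherwise. In an ambiguous block, any interval shorter than $n/8\le\beta n/2$ therefore contains the contribution with posterior probability at most $1/2+\delta$.

The contributions of different blocks are independent given $X$. Conditioning on all the others shows that the same bound holds for their sum whenever some block is ambiguous. If $w/\rho<n/16$, then (10) requires
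$$\alpha\ge(1/2-\delta)\big[1-\exp\{-M\delta/(40\sqrt n)\}\big].$$
As $m\to\infty$, we have $M/\sqrt n\to\epsilon^{-3/2}$. Choose $\delta<1/2-\alpha$, and then choose $\epsilon$ small. The display is then false for all large $m$. Hence $w\ge\rho n/16\ge cHm^{1/6}/\sqrt L$. ∎

## Appendix C. Auxiliary Lemmata

The first lemma is the performance-difference identity (Kakade and Langford, 2002). Its consequence is the occupancy stability bound in Appendix C of Wei (2025).

**Lemma C.1.** Consider a finite MDP with initial law $\mu$, kernel $p$ and reward vector $y$. For every stationary policy $\pi$ and every function $U$ on $\mathcal S$,
$$\langle q^\pi,y\rangle-\langle\mu,U\rangle=\sum_{j=(s,a)}q_j^\pi\{y_j+\gamma\langle p_j,U\rangle-U(s)\}.\tag{12}$$
For deterministic policies $\pi$ and $\pi'$,
$$\|q^{\pi'}-q^\pi\|_1\le2H\sum_{s:\,\pi'(s)\ne\pi(s)}q^{\pi'}_{(s,\pi'(s))}.$$

*Proof.* The series $\sum_t\gamma^t\{\gamma U(S_{t+1})-U(S_t)\}$ telescopes to $-U(S_0)$. Taking expectations gives (12).

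For the second claim, take $\|y\|_\infty\le1$. Apply (12) to $\pi'$, with $U$ the state value of $\pi$ under reward $y$. The left side is $\langle q^{\pi'}-q^\pi,y\rangle$. The expression in braces vanishes when $a=\pi(s)$, and is otherwise at most $2H$ in absolute value. Maximize over $y$. ∎

**Lemma C.2 (Classical facts).**

(a) *Gilbert–Varshamov bound.* For all large $n$, the group $\{-1,1\}^n$ has a subgroup $\mathcal C$ with $|\mathcal C|\ge2^{n/8}$ whose distinct elements differ in at least $n/4$ coordinates.

(b) *Gaussian isoperimetric inequality.* If a Borel set in $\mathbb R^n$ has standard normal probability $1/2$, its closed Euclidean $x$-neighborhood has probability at least $\Phi(x)$ for every $x\ge0$.
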